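# Inexact Restoration without bounded deterioration: convergence to CAKKT points and sharp complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact restoration (IR) methods alternate between reducing infeasibility and improving optimality. Andreani, Ramos and Secchin obtained an IR method whose limit points satisfy the complementary approximate KKT (CAKKT) condition. They assume bounded iterates, Lipschitz gradients and bounded deterioration: restoration may raise the objective by at most a multiple of the infeasibility $\phi$. We present an IR method with a logarithmic merit function that dispenses with the last two assumptions. If restoration succeeds and the iterates are bounded, the method identifies an infinite subsequence whose limit points are all CAKKT. With Lipschitz gradients, these points satisfy a condition strictly stronger than positive CAKKT. Both statements extend to the whole sequence if restoration moves points by $O(\phi^\alpha)$, for some $\alpha\in(0,1]$, and one parameter is chosen accordingly.

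For Lipschitz gradients, we also determine the cost of an $\varepsilon$-CAKKT point. The method needs $O(\varepsilon^{-1-1/\alpha})$ evaluations when the deterioration is $O(\phi^\alpha)$, without knowing $\alpha$, and $\exp(O(1/\varepsilon))$ when it is unrestricted. In high dimension, no deterministic first-order method improves either order.

**Keywords:** nonlinear optimization, inexact restoration, sequential optimality conditions, evaluation complexity

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. An Inexact Restoration (IR) method [11, 14] relies on a *restoration procedure* $R$ that reduces an infeasibility measure $\phi$ by a fixed factor. Calls to $R$ alternate with optimization steps, and a merit function balances the two.

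Without constraint qualifications, limit points are described by sequential optimality conditions. Among the strongest are the *complementary approximate KKT* (CAKKT) condition [1] and its *positive* refinement PCAKKT [2]. Augmented Lagrangian methods attain them under additional assumptions, such as a Łojasiewicz-type inequality [1, 2].

The closest work to ours is that of Andreani, Ramos and Secchin [3]. Their Theorem 5.8 shows that every limit point of their IR method is CAKKT. It requires successful restoration, Lipschitz gradients, bounded iterates, bounded and uniformly positive definite model matrices, and the *bounded deterioration* condition

$$f(R(x))\le f(x)+\beta\phi(x), \tag{1}$$

or its analogue for the Lagrangian.

Condition (1) is customary in IR, but it is restrictive on the degenerate problems that motivate sequential conditions. For $\min x$ s.t. $x^2=0$, no restoration procedure satisfies it as $x\uparrow0$. It also cannot be deleted from the theorem of [3], as Example 5.1 shows.

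We propose an IR method that does not need (1). Suppose that restoration succeeds, the iterates are bounded and the model matrices are as above. We prove the following.

- For $C^1$ data, the method marks infinitely many iterates, and every limit point of these is CAKKT. Nothing is assumed about how $R$ changes $f$. With Lipschitz gradients, these limit points satisfy a condition strictly stronger than PCAKKT (Theorem 5.3(a)).
- The same conclusions hold for the whole sequence if $\|R(x)-x\|\le\beta\phi(x)^\alpha$ for some $\alpha\in(0,1]$ and a parameter of the method is at least $1/\alpha$ (Theorem 5.3(b)).
- With Lipschitz gradients, the number of evaluations needed for an $\varepsilon$-CAKKT point is as in the table below. Our method attains the upper bounds with a single choice of parameters (Theorem 5.4). The lower bounds hold for all deterministic first-order methods when the dimension is unrestricted (Theorem 6.2).

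| Bound on $f(R(x))-f(x)$ | Worst-case number of evaluations |
|---|---|
| $\beta\phi(x)$ | $\Theta(\varepsilon^{-2})$ |
| $\beta\phi(x)^\alpha$, $0<\alpha<1$ | $\Theta(\varepsilon^{-1-1/\alpha})$ |
| none | $\exp(\Theta(1/\varepsilon))$ |

Bueno and Martínez [6] proved an $O(\varepsilon^{-2})$ bound for IR under assumptions that yield (1), for a projected gradient criterion weaker than CAKKT. If the products $\lambda_ih_i(x)$ are left uncontrolled, approximate KKT points have polynomial cost from a nearly feasible start, without regularity assumptions; see, for example, [13]. The last row shows that controlling these products changes the cost from polynomial to exponential.

Several ingredients are borrowed. The subproblem is Fletcher's elastic quadratic program [12], regularized as in [8]. Restoring when the iterates leave a tube around the feasible set is an idea of [4]. The passage from a small model decrease to a nearby almost stationary point follows [10]. The lower bound uses the chain function and rotation argument of [7]. What we add is the logarithmic merit function with its update rule, and a two-level chain that makes the bounds match.

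Section 2 fixes the notation, and Section 3 relates CAKKT to the subproblem. The method is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm and $c=(h,g)$. The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$. For $w=(w',w'')\in\mathbb R^m\times\mathbb R^p$, let $w^\oplus=(w',\max\{w'',0\})$. The infeasibility measure and the Lagrangian are

$$\phi(x)=\|c(x)^\oplus\|_1,\qquad \mathcal L(x,\nu)=f(x)+c(x)^T\nu,\qquad \nu=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+ .$$

### 2.1 Sequential optimality conditions

**Definition 2.1.** A point $x$ is *$\varepsilon$-CAKKT* if some $\nu\in\mathbb R^m\times\mathbb R^p_+$ satisfies

$$\phi(x)\le\varepsilon,\qquad \|\nabla_x\mathcal L(x,\nu)\|\le\varepsilon,\qquad \sum_i|\nu_ic_i(x)|\le\varepsilon .$$

A point is *CAKKT* if it is a limit of $\varepsilon_k$-CAKKT points with $\varepsilon_k\to0$.

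This agrees with [3, Definition 2.2]. The further requirement $\min\{-g_j,\mu_j\}\to0$ made there is automatic, because $|\min\{-g_j,\mu_j\}|\le\max\{\phi,|\mu_jg_j|^{1/2}\}$.

**Definition 2.2.** A feasible $\bar x$ is a *strong PCAKKT* point if there are $x^k\to\bar x$ and $\nu^k\in\mathbb R^m\times\mathbb R^p_+$ such that

$$\nabla_x\mathcal L(x^k,\nu^k)\to0,\qquad \|\nu^k\|_\infty\,\phi(x^k)\to0,\qquad \nu_i^kc_i(x^k)>0\ \text{ whenever }\nu^k_i\neq0 .$$

Every local minimizer has this property, by the usual quadratic penalty argument (see [1]). The sign condition gives $\sum_i|\nu_i^kc_i(x^k)|\le\|\nu^k\|_\infty\phi(x^k)$, so such points are CAKKT. They are also PCAKKT, since that condition adds to CAKKT the sign requirement only for the multipliers of largest order [2]. The converse fails.

**Example 2.1.** Consider the problem from [1]

$$\min\ \tfrac12(x_2-2)^2\quad\text{s.t.}\quad x_1=0,\quad x_1x_2=0 .$$

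The sequences $x^k=(1/k,1/k^2)$ and $\lambda^k=(0,2k)$ show that the origin is PCAKKT. Sequences as in Definition 2.2 satisfy $x_2^k-2+\lambda_2^kx_1^k\to0$ and $|\lambda_2^kx_1^k|\le\|\lambda^k\|_\infty\phi(x^k)\to0$. Hence the only strong PCAKKT point is the minimizer $(0,2)$.

We will sometimes use the following hypothesis.

**H1** The gradient $\nabla f$ is $L$-Lipschitz, and the $\nabla c_i$ are Lipschitz with constants whose sum is at most $L$.

## 3 CAKKT through an elastic subproblem

Fix a point $y$, numbers $\rho>0$ and $\xi\ge1+\rho$, and a symmetric matrix $H$ with eigenvalues in $[1,\sigma_{\max}]$. For $d\in\mathbb R^n$ and $\nu\in V_\rho:=[-\rho,\rho]^m\times[0,\rho]^p$, define

$$P(d)=\rho\phi(y)-\nabla f(y)^Td-\frac\xi2d^THd-\rho\,\|(c(y)+\nabla c(y)^Td)^\oplus\|_1, \tag{2}$$

$$D(\nu)=\frac1{2\xi}e^TH^{-1}e+\pi,\quad\text{where}\quad e=\nabla_x\mathcal L(y,\nu),\quad \pi=\rho\phi(y)-c(y)^T\nu . \tag{3}$$

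Maximizing $P$ amounts to a convex quadratic program, and minimizing $D$ over $V_\rho$ is its dual. Our optimality measure is $\chi=\sqrt{\xi D(\nu)}$. Set $C_0=2\sqrt{\sigma_{\max}}$.

**Lemma 3.1.** *We have $\max P=\min_{V_\rho}D$. For every $\nu\in V_\rho$,*

$$0\le\pi\le\chi^2/\xi,\qquad \|e\|\le C_0\chi,\qquad \sum_i|\nu_ic_i(y)|\le\rho\phi(y)+\chi^2 . \tag{4}$$

*Moreover, $P(d)\ge0$ implies $\xi\|d\|^2\le8D(\nu)$.*

*Proof.* Since $\rho\|w^\oplus\|_1=\max_{\nu\in V_\rho}\nu^Tw$, we have $\pi\ge0$ and

$$P(d)=\min_{\nu\in V_\rho}\Big\{\pi-e^Td-\frac\xi2d^THd\Big\}.$$

The maximum over $d$ of the expression in braces is $D(\nu)$, so the minimax theorem gives the first claim.

Both terms of (3) are nonnegative, which yields the bounds on $\pi$ and $e$. Next,

$$\sum_i|\nu_ic_i(y)|=2\sum_i\max\{\nu_ic_i(y),0\}-c(y)^T\nu\le\rho\phi(y)+\pi ,$$

and (4) follows.

Finally, $-e^Td\le\xi^{-1}e^TH^{-1}e+\frac\xi4d^THd$. Hence $P(d)\le2D(\nu)-\frac\xi4\|d\|^2$, which proves the last claim. □

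**Theorem 3.2.** *Let $(y^k,\rho_k,\xi_k,H_k,\nu^k)$ be a sequence of data as above, with a common $\sigma_{\max}$. Suppose that $y^k$ converges to a feasible $\bar x$, that $\rho_k\phi(y^k)\to0$ and that $\chi_k\to0$. Then $\bar x$ is CAKKT. If H1 holds, then $\bar x$ is a strong PCAKKT point.*

*Proof.* The first statement follows from (4). Assume H1, put $b=1+\rho\le\xi$ and omit the index $k$. Since $\rho\phi\ge\nu^Tc$ everywhere, Taylor's formula and (4) give, for all $u$,

$$f(y+u)+\rho\phi(y+u)\ge f(y)+\rho\phi(y)-\frac{\chi^2}{b}-C_0\chi\|u\|-\frac{Lb}2\|u\|^2 . \tag{5}$$

For $\tau>0$, the function $\phi_\tau=\sum_i\big((c_i^\oplus)^2+\tau^2\big)^{1/2}$ is $C^1$. Choose $\tau$ so small that $0\le\rho(\phi_\tau-\phi)\le1/(kb)$ everywhere, and let

$$F(u)=f(y+u)+\rho\phi_\tau(y+u)+\frac{(L+2)b}{2}\|u\|^2 .$$

By (5),

$$b\,\big(F(u)-F(0)\big)\ge(b\|u\|)^2-C_0\chi\, b\|u\|-\chi^2-1/k .$$

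So $F$ has a global minimizer $u^k$, and $b_k\|u^k\|\to0$. In particular, $z^k:=y^k+u^k\to\bar x$.

Define $\hat\nu^k_i=\rho\, c_i^\oplus(z^k)\big(c_i^\oplus(z^k)^2+\tau^2\big)^{-1/2}$. This vector lies in $V_\rho$ and satisfies the sign condition of Definition 2.2 at $z^k$. From $\nabla F(u^k)=0$ we get

$$\nabla_x\mathcal L(z^k,\hat\nu^k)=-(L+2)b_ku^k\to0 .$$

From $F(u^k)\le F(0)$ we get

$$\|\hat\nu^k\|_\infty\phi(z^k)\le\rho_k\phi(z^k)\le f(y^k)-f(z^k)+\rho_k\phi(y^k)+1/k\to0 .\qquad\square$$

## 4 An Inexact Restoration method with a logarithmic merit function

Fix $r\in(0,1)$. A call to the restoration procedure at an infeasible $x$ returns a point $R(x)$ with $\phi(R(x))\le r\phi(x)$. As in [3], we analyze runs in which every call succeeds. The infeasibility measure of [3] is equivalent to ours, so a fixed number of restoration steps in its sense gives one call in ours.

For $0<\delta_k\le\eta_k\le1$, the merit function is

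$$\Phi_k(x)=f(x)+\eta_k\log\Big(1+\frac{\phi(x)}{\delta_k}\Big).$$

Its slope with respect to $\phi$ is $\rho=\eta_k/(\delta_k+\phi)$, so $\rho\phi\le\eta_k$ at every point. This will give complementarity. Also, moving from $\phi\le\delta_k$ to $\phi>\eta_k$ raises the logarithmic term by an amount that tends to infinity as $\delta_k\to0$ with $\eta_k$ fixed. This will give feasibility.

---

**Algorithm 1** Logarithmic Inexact Restoration

Choose $a\ge1$ and $x^0$ with $\phi(x^0)\le1$, using $R$ if necessary. Set $\gamma=\frac12\log\frac2{1+r}$, $\eta_0=\delta_0=M_0=1$, $\mathcal K=\emptyset$ and $k=0$. The parameters $\eta,\delta,M$ keep their values unless a step changes them.

1. *Restoration step.* If $\delta_k<\phi(x^k)\le\delta_k/r$, compute $R(x^k)$, and set $y^k=R(x^k)$ provided that
$$\Phi_k(R(x^k))\le\Phi_k(x^k)-\gamma\eta_k . \tag{6}$$
In all other cases set $y^k=x^k$.

2. *Escape test.* If $\phi(y^k)>\eta_k$, set $\delta_{k+1}=\delta_k/2$ and go to Step 6.

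3. *Optimization step.* Set $\rho_k=\eta_k/(\delta_k+\phi(y^k))$ and $\xi_k=M_k(1+\rho_k)$, and choose a symmetric $H_k$. Form (2) and (3) with these data at $y^k$. Find $d^k$ and $\nu^k\in V_{\rho_k}$ such that, with $D_k=D(\nu^k)$ and $\chi_k=\sqrt{\xi_kD_k}$,
$$\chi_k\le\eta_k\qquad\text{or}\qquad P(d^k)\ge D_k/2 . \tag{7}$$

4. *Optimality test.* If $\chi_k\le\eta_k$, add $k$ to $\mathcal K$, set $\eta_{k+1}=\eta_k/2$ and $\delta_{k+1}=2^{-a}\delta_k$, and go to Step 6.

5. *Globalization.* Let $t_k=\min\{1,\eta_k/(M_k\|d^k\|)\}$ and $z=y^k+t_kd^k$. If
$$f(z)+\rho_k\phi(z)\le f(y^k)+\rho_k\phi(y^k)-t_kD_k/4, \tag{8}$$
$$\phi(z)\le\max\{\delta_k,\phi(y^k)\}/r, \tag{9}$$
*accept* the step and set $x^{k+1}=z$. Otherwise set $x^{k+1}=y^k$ and $M_{k+1}=2M_k$. Increase $k$ and go to Step 1.

6. *New cycle.* Let $x^{k+1}$ be the first of the points $y^k,R(y^k),R(R(y^k)),\dots$ with $\phi\le\delta_{k+1}$. Increase $k$ and go to Step 1.

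---

A *cycle* is a maximal group of consecutive iterations with the same $(\eta_k,\delta_k)$. An *escape* is an iteration at which the test in Step 2 holds. Every cycle starts at a point with $\phi\le\delta_k$. By induction, using (9),

$$\delta_k\le\eta_k^a\le\eta_k,\qquad \phi(y^k)\le\phi(x^k)\le\eta_k/r,\qquad 1+\rho_k\le2\eta_k/\delta_k . \tag{10}$$

**Remark 1.** Each iteration involves at most one quadratic program, which may be solved inexactly. By Lemma 3.1, any solver whose primal and dual values converge to the optimal value meets (7) in finitely many steps.

**Remark 2.** If $k\in\mathcal K$, then $\phi(y^k)$, $\rho_k\phi(y^k)$ and $\chi_k$ are all at most $\eta_k$. By (4), $y^k$ is then a $C_0\eta_k$-CAKKT point.

### 4.1 Well-definiteness of the cycles

We use two more hypotheses.

**H2** The eigenvalues of all $H_k$ lie in $[1,\sigma_{\max}]$. (The lower bound $1$ is a normalization.)

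**H3** The sequences $\{x^k\}$ and $\{y^k\}$ are bounded.

By (10), H3 holds whenever the set $\{\phi\le1/r\}$ is bounded. Let $X$ be the set of all $x^k$ and $y^k$, let $X_1$ be its closed unit neighborhood, and put

$$\Delta=1+\sup_Xf-\inf_Xf,\qquad G=\sup_{X_1}\|\nabla f\| .$$

Both are finite under H3. When H1 holds, the proofs of Lemmas 4.2 and 5.1 and of Theorem 4.3 use H3 only through this fact.

**Lemma 4.1.** *Assume H2. If iteration $k$ reaches Step 5, then $d^k\ne0$ and*

$$\|d^k\|^2\le 8D_k/\xi_k,\qquad\|d^k\|\le3D_k/\chi_k . \tag{11}$$

*If the step is accepted, then*

$$\Phi_k(y^k)-\Phi_k(x^{k+1})\ge\max\Big\{\frac{\eta_k\delta_k}{24M_k},\ \frac{\chi_k}{12}\|x^{k+1}-y^k\|\Big\}. \tag{12}$$

*Proof.* We omit $k$. Since $\chi>\eta$, (7) gives $P(d)\ge D/2>0=P(0)$, so $d\neq0$. Lemma 3.1 and the identity $D/\chi=\sqrt{D/\xi}$ give (11).

By concavity of the logarithm and (8),

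$$\Phi(z)-\Phi(y)\le f(z)-f(y)+\rho(\phi(z)-\phi(y))\le-tD/4 .$$

By (11), $tD\ge\chi t\|d\|/3$. By (10) and (11),

$$tD\ge\min\Big\{\frac{\chi^2}{\xi},\frac{\eta\chi}{3M}\Big\}\ge\frac{\eta^2}{3\xi}\ge\frac{\eta\delta}{6M}.$$

Together these estimates prove (12). □

**Lemma 4.2.** *Under H2 and H3, $M_k$ is bounded within each cycle. If H1 also holds, then $M_k\le\bar M:=\max\{1,\,32L,\,4G/(1-r)\}$ for all $k$.*

*Proof.* Consider Step 5 and omit $k$. As $\|z-y\|\le\eta/M\le1$, the segment $[y,z]$ lies in $X_1$. If (8) holds, then

$$\phi(z)-\phi(y)\le\frac{f(y)-f(z)}{\rho}\le\frac GM\big(\delta+\phi(y)\big).$$

So (8) implies (9) when $M\ge2G/(1-r)$.

It remains to study (8). Let

$$\mathrm{err}=|f(z)-f(y)-t\nabla f(y)^Td|+\rho\|c(z)-c(y)-t\nabla c(y)^Td\|_1 .$$

Convexity of $w\mapsto\|w^\oplus\|_1$ gives

$$f(z)+\rho\phi(z)\le f(y)+\rho\phi(y)-tP(d)+\mathrm{err}.$$

Since $P(d)\ge D/2$, condition (8) holds whenever $\mathrm{err}\le tD/4$.

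The gradients are uniformly continuous on the compact set $X_1$. Hence there is a function $\omega$, independent of $k$, with $\omega(s)\to0$ as $s\to0$ and $\mathrm{err}\le(1+\rho)\,\omega(1/M)\,t\|d\|$. By (10), (11) and $\chi>\eta$, this is at most $6\,\omega(1/M)\,tD/\delta$. Since $\delta$ is fixed in a cycle, every step of that cycle is accepted once $M$ is large enough.

Under H1, (11) gives $\mathrm{err}\le\frac12(1+\rho)Lt^2\|d\|^2\le4LtD/M$. Thus $M$ is doubled only while $M<\max\{16L,2G/(1-r)\}$. □

**Theorem 4.3.** *Under H2 and H3, every cycle is finite. A cycle with parameters $(\eta,\delta)$ in which $M_k\le M$ has at most $24M\Delta/(\eta\delta)$ accepted steps.*

*Proof.* At the start of the cycle, the merit function is at most $\sup_Xf+\eta\log2\le\sup_X f+1$. It does not increase in Steps 1 and 5, and it is at least $\inf_Xf$ on $X$. So (12) bounds the number of accepted steps. By Lemma 4.2, a bound $M$ exists and only finitely many steps are rejected. □

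## 5 Convergence of the method

We grade the restoration procedure by the following optional conditions, where $\alpha\in(0,1]$.

**H4($\alpha$)** There is $\beta>0$ such that $f(R(x))\le f(x)+\beta\phi(x)^\alpha$ at every call.

**H5($\alpha$)** There is $\beta>0$ such that $\|R(x)-x\|\le\beta\phi(x)^\alpha$ at every call.

Condition H4(1) is (1). Under H3, H5($\alpha$) implies H4($\alpha$) with another constant, because $f$ is Lipschitz on bounded sets. For feasible problems with real analytic constraints, the Łojasiewicz inequality [5] shows that projection onto the feasible set satisfies H5($\alpha$) on any bounded set, for some $\alpha$.

### 5.1 Technical results

The first lemma gives two independent reasons why an escape is impossible when $\delta_k$ is small.

**Lemma 5.1.** *Assume H2 and H3. If iteration $k$ is an escape, then*

$$\delta_k>\eta_k\exp(-\Delta/\eta_k), \tag{13}$$

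*and, under H4($\alpha$), also*

$$\delta_k>r(\gamma\eta_k/\beta)^{1/\alpha}. \tag{14}$$

*With or without H4($\alpha$), the set $\mathcal K$ is infinite and $\eta_k\to0$.*

*Proof.* Write $\eta,\delta$ for the parameters of the cycle. As in the proof of Theorem 4.3,

$$\eta\log(1+\phi(y^k)/\delta)=\Phi_k(y^k)-f(y^k)\le\Delta .$$

Since $\phi(y^k)>\eta$, this gives (13).

Suppose that H4($\alpha$) holds and (14) fails, that is, $\beta(\delta/r)^\alpha\le\gamma\eta$. Let $x^j$ be an iterate of the cycle with $\delta<\phi(x^j)\le\delta/r$. Restoration raises $f$ by at most $\gamma\eta$. It lowers the logarithmic term by at least

$$\eta\log\frac{\delta+\phi(x^j)}{\delta+r\phi(x^j)}\ge\eta\log\frac2{1+r}=2\gamma\eta .$$

So (6) holds. Consequently, $\phi(x^j)\le\delta/r$ implies $\phi(y^j)\le\delta$, and by (9) this implies $\phi(x^{j+1})\le\delta/r$. By induction from the start of the cycle, $\phi(y^k)\le\delta\le\eta$, which contradicts the escape.

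Finally, suppose that $\mathcal K$ is finite. Then $\eta_k$ is eventually constant and, by Theorem 4.3, there are infinitely many escapes. Hence $\delta_k\to0$, contradicting (13). □

**Lemma 5.2.** *Assume H2, H3 and H5($\alpha$), with $a\ge1/\alpha$. Then $\|x^k-y^k\|\to0$, and every limit point of $\{y^k\}$ is the limit of a subsequence along which $\chi_k\to0$.*

*Proof.* The ratio $\delta_k^\alpha/\eta_k$ never increases, and each escape multiplies it by $2^{-\alpha}$. By (14), there are finitely many escapes. So $\chi_k$ is defined for all large $k$. Also, $\sum_{k\in\mathcal E}\eta_k^\alpha<\infty$, where $\mathcal E$ is the set of iterations that end a cycle.

For $k\in\mathcal E$, H5($\alpha$) and (10) give $\|x^{k+1}-y^k\|\le\beta(\eta_k/r)^\alpha/(1-r^\alpha)$. Therefore

$$\sum_{k\in\mathcal E}\big(\eta_k+\|x^{k+1}-y^k\|\big)<\infty . \tag{15}$$

Let $q_k\ge0$ be the total decrease of $\Phi_k$ in Steps 1 and 5 of iteration $k$. Over a cycle consisting of iterations $j,\dots,k$, these decreases add up to

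$$\Phi_k(x^j)-\Phi_k(y^k)\le f(x^j)-f(x^{k+1})+\eta_k+|f(x^{k+1})-f(y^k)| .$$

We sum over all cycles. Since $f$ is bounded and Lipschitz on $X$, (15) gives $\sum_kq_k<\infty$.

If $y^k\ne x^k$, then H5($\alpha$), (10) and (6) yield

$$\|y^k-x^k\|\le\beta(\delta_k/r)^\alpha\le\beta r^{-\alpha}\eta_k\le\beta r^{-\alpha}q_k/\gamma .$$

Hence $\sum_k\|y^k-x^k\|<\infty$.

Suppose that the last claim fails at a limit point $\bar x$. Then there are a ball $U$ centered at $\bar x$ and $\bar\chi>0$ such that $\chi_k\ge\bar\chi$ for all large $k$ with $y^k\in U$. For such $k\notin\mathcal E$, (12) gives $\|x^{k+1}-y^k\|\le12q_k/\bar\chi$. With the previous sums, we obtain

$$\sum_{k:\,y^k\in U}\|y^{k+1}-y^k\|<\infty .$$

Take an iterate whose distance to $\bar x$ is less than half the radius of $U$, so late that the tail of this series is also less than half the radius. From that iterate on, $\{y^k\}$ cannot leave $U$. So $\chi_k\ge\bar\chi$ for all large $k$. This is impossible, because $\chi_k\le\eta_k\to0$ on the infinite set $\mathcal K$. □

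### 5.2 The main results

**Theorem 5.3.** *Let Algorithm 1 generate infinite sequences satisfying H2 and H3.*

*(a) All limit points of $\{x^k\}$ and $\{y^k\}$ are feasible, $\mathcal K$ is infinite, and every limit point of $\{y^k\}_{k\in\mathcal K}$ is CAKKT.*

*(b) If H5($\alpha$) holds and $a\ge1/\alpha$, then every limit point of the whole sequence $\{x^k\}$, or $\{y^k\}$, is CAKKT.*

*If H1 also holds, the CAKKT points in (a) and (b) are strong PCAKKT points.*

*Proof.* By Lemma 5.1, $\mathcal K$ is infinite and $\eta_k\to0$. Feasibility of the limit points follows from (10). Moreover, $\rho_k\phi(y^k)\le\eta_k\to0$.

Along $\mathcal K$ we have $\chi_k\to0$, so Theorem 3.2 gives (a). For (b), apply Theorem 3.2 to the subsequences supplied by Lemma 5.2. The last statement is the second part of Theorem 3.2. □

We next bound the work. By an *evaluation* we mean the computation, at one point, of any of $f$, $c$, their gradients and $R$.

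**Theorem 5.4.** *Assume H1 and H2, and that $\Delta$ and $G$ are finite, as they are under H3. For $\varepsilon\in(0,1]$, Algorithm 1 finds an $\varepsilon$-CAKKT point within*

$$O\big(\varepsilon^{-1-a}\exp(2C_0\Delta/\varepsilon)\big)$$

*iterations and evaluations. If H4($\alpha$) holds and $a\le1/\alpha$, the bound improves to*

$$O\big(\varepsilon^{-1-1/\alpha}\big).$$

*The constants depend only on $L,G,\Delta,r,a,\sigma_{\max}$ and, in the second bound, on $\alpha,\beta$.*

*Proof.* Let $k^*$ be the first $k\in\mathcal K$ with $C_0\eta_k\le\varepsilon$, and write $\eta,\delta$ for its parameters. Then $\eta>\varepsilon/(2C_0)$, and $y^{k^*}$ is $\varepsilon$-CAKKT by Remark 2.

The parameter $\delta_k$ is at least halved from one cycle to the next. By Theorem 4.3, the number of accepted steps up to $k^*$ is therefore at most $48\bar M\Delta/(\eta\delta)$. At most $\log_2\bar M$ steps are rejected. There are at most $1+\log_2(1/\delta)$ cycles, and by (10) each earlier execution of Step 6 makes at most $2+\log(1/\delta)/\log(1/r)$ calls. The total work is thus $O(1/(\eta\delta))$, and it remains to bound $\delta$ from below.

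The ratio $\delta_k\eta_k^{-a}\exp(\Delta/\eta_k)$ is initially at least $1$ and does not decrease in Step 4. After an escape it is at least $1/2$, by (13). So $\delta\ge\frac12\eta^a\exp(-\Delta/\eta)$, which gives the first bound.

If $a\le1/\alpha$, the ratio $\delta_k\eta_k^{-1/\alpha}$ is initially $1$ and does not decrease in Step 4. Under H4($\alpha$), it is at least $\frac r2(\gamma/\beta)^{1/\alpha}$ after an escape, by (14). This gives the second bound. □

The choice $a=1$ yields the second bound for every $\alpha$ at once. Under H1–H3 and H5($\alpha$), the choice $a=1/\alpha$ yields both this bound and Theorem 5.3(b).

The next example shows that the method of [3] does not tolerate the weaker restoration conditions.

**Example 5.1.** Consider $\min x_1$ s.t. $x_1^2+x_2^2=1$. The constraint gradient does not vanish on the circle, so the CAKKT points are the KKT points $(\pm1,0)$. Let $R(x)=(0,1)$ if $x_2=1$, and let $R(x)$ be a nearest feasible point otherwise. Then $\|R(x)-x\|\le\phi(x)^{1/2}$ for all $x$.

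Run [3, Algorithm 1] from $(0,1)$ with identity matrices, exact subproblem solutions and zero multiplier estimates. Its direction at $(0,1)$ is $(-1,0)$, and restoration undoes the step, whatever its length. Every restored iterate is therefore $(0,1)$, which is not CAKKT. All hypotheses of [3, Theorem 5.8] hold except bounded deterioration.

For our method, H3 follows from (10). With the same $R$, with $H_k=I$ and with $a=2$, Theorem 5.3(b) shows that every limit point is KKT.

## 6 Lower complexity bounds

A *deterministic first-order method* is given $x^0$ and chooses query points one at a time, each as a function of the earlier answers. The answer at $x$ consists of $f(x)$, $c(x)$, $\nabla f(x)$, $\nabla c(x)$ and $R(x)$. The point that the method outputs counts as a query. Below, $\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

### 6.1 A two-level chain

We need a function that is slow to minimize and whose difficult part has a small range, since a large range would make restoration expensive. We use $J$ copies of the chain of [7], at most one of which is active at any point.

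For positive integers $J$ and $T$, take variables $u=(u^1,\dots,u^J)\in(\mathbb R^{2T})^J$ and $v\in\mathbb R^J$. Give the coordinate $u^j_i$ the *level* $(j-1)T+\min\{i,T\}$, and give $v_j$ the level $jT$.

**Lemma 6.1.** *There are $C^1$ functions $A(v)$ and $B(u,v)$ with the following properties.*

*(i) Both gradients are $1$-Lipschitz, $|A|\le J/4$, $\|\nabla A\|\le\sqrt J/2$, $|B|\le1$ and $\|\nabla B\|\le1$.*

*(ii) Let $\ell\ge1$. At a point whose coordinates of level $\ge\ell$ vanish, the partial derivatives of $A$ and $B$ with respect to coordinates of level $>\ell$ vanish.*

*(iii) Let $\theta\in[1/2,4]$ and $W=30A+\theta B$. At every point with $v_J=0$, either $\|\nabla_vW\|\ge\kappa_0$ or $\|\nabla_uW\|\ge\kappa_0/\sqrt T$. Here $\kappa_0\le1$.*

*Proof.* **One block.** Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Let $\Lambda(t)=4+2\arctan t$. Then $\Lambda$ and $\Lambda'$ are positive, and $\Lambda'\ge1$ on $[-1,1]$. For $w\in\mathbb R^{2T}$, with the convention $w_0=1$, put

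$$\Gamma(w)=\sum_{i=1}^{2T}\big[\Psi(-w_{i-1})\Lambda(-w_i)-\Psi(w_{i-1})\Lambda(w_i)\big],\qquad S(w)=\sum_{i=T+1}^{2T}\Psi(|w_i|).$$

Up to the choice of $\Psi$ and $\Lambda$, $\Gamma$ is the function of [7]. We have

$$-\partial_i\Gamma=\Psi(-w_{i-1})\Lambda'(-w_i)+\Psi(w_{i-1})\Lambda'(w_i)+\Psi'(-w_i)\Lambda(-w_{i+1})+\Psi'(w_i)\Lambda(w_{i+1}),$$

where the last two terms are absent for $i=2T$. All terms are nonnegative. Hence $\partial_i\Gamma\le-1$ if $|w_{i-1}|\ge1>|w_i|$. Also, $\partial_i\Gamma=\partial_iS=0$ if $w_{i-1}=w_i=0$.

With $\kappa_1=1/\sup\Psi'$, define for $z\in\mathbb R^{2T}$ and $|t|\le1/2$

$$E(z,t)=\frac1T\Big[\Gamma(\sqrt T z)-\kappa_1t\,S(\sqrt Tz)\Big].$$

The functions $\Gamma$ and $S$ are $O(T)$, their gradients have norm $O(\sqrt T)$, and their Hessians are tridiagonal with bounded entries. So $E$, $\nabla E$ and $\nabla^2E$ are bounded in norm by absolute constants. Moreover,

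$$\|\nabla_zE\|\ge\frac1{2\sqrt T}\qquad\text{or}\qquad\partial_tE=-\kappa_1 . \tag{16}$$

To see this, let $w=\sqrt Tz$. If some $|w_i|<1$, the first such index has $\partial_i\Gamma\le-1$ and $|\kappa_1t\,\partial_iS|\le1/2$, which gives the first alternative. Otherwise $S(w)=T$, which gives the second.

**Joining the blocks.** Let $Z=\{0\}\cup\{t:|t|\ge1\}$, $\zeta(v)=\operatorname{dist}(v,Z^J)$ and

$$A(v)=-\sum_{j=1}^J\int_0^{v_j}\operatorname{dist}(t,Z)\,dt .$$

Then $A$ satisfies (i), its partial derivatives are nonpositive, and $\|\nabla A\|=\zeta$.

On the open set $\{\zeta<1/2\}$, no $|v_j|$ equals $1/2$. On this set, $\zeta^2$ is $C^1$, with a locally $2$-Lipschitz gradient of norm at most $1$, and the index set $\{j:|v_j|<1/2\}$ is locally constant. If $\zeta(v)<1/2$ and this index set is nonempty, let $j$ be its least element and put

$$B(u,v)=\kappa_2\,\big[1-\Psi(16\zeta(v)^2)\big]\,E(u^j,v_j).$$

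Put $B=0$ elsewhere. The bracket vanishes for $\zeta\ge1/4$, so $B$ is $C^1$. Its value, its gradient and the local Lipschitz constant of its gradient are bounded by an absolute multiple of $\kappa_2$. A small $\kappa_2$ gives (i).

**Proof of (ii).** If $v_j$ has level $>\ell$, then $v_j=0$ and $u^j_i=0$ for $i>T$. So $\partial_{v_j}A$, $\partial_{v_j}\zeta^2$ and $\partial_tE(u^j,\cdot)$ vanish.

Now let $u^j_i$ have level $>\ell$. If $i\ge2$, then $u^j_{i-1}=u^j_i=0$, so the corresponding partial derivative of $E$ vanishes. If $i=1$, then $j\ge2$ and $v_{j-1}=0$, so $B$ does not depend on $u^j$ near the point.

**Proof of (iii).** If $\zeta(v)\ge1/6$, then $\|\nabla_vW\|\ge5-4=1$. Otherwise the bracket equals $1$ near $v$. Since $v_J=0$, we then have $B=\kappa_2E(u^j,v_j)$ locally, for some $j$. By (16) and $\partial_{v_j}A\le0$, either $\|\nabla_uW\|\ge\kappa_2/(4\sqrt T)$ or $\partial_{v_j}W\le-\kappa_1\kappa_2/2$. Take $\kappa_0=\min\{1,\kappa_2/4,\kappa_1\kappa_2/2\}$. □

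### 6.2 Sharpness of the upper bounds

**Theorem 6.2.** *Let $0<\varepsilon\le\kappa_0^2/4$ and $\exp(-1/\varepsilon)\le\delta\le\varepsilon$. For every deterministic first-order method, there are an instance of (NLP) with one equality constraint and $n=O(1/(\varepsilon\delta))$, a feasible $x^0$ and a restoration procedure returning feasible points, such that:*

*(a) H1 holds, and $L$, $\sup|f|$ and $\sup\|\nabla f\|$ are bounded by absolute constants;*

*(b) $f(R(x))\le f(x)+9\varepsilon\log(1+\phi(x)/\delta)$ for all $x$;*

*(c) none of the first $\kappa_0^2/(8\varepsilon\delta)$ queries is an $\varepsilon$-CAKKT point.*

*Proof.* **The instance.** Take $J=\lfloor1/\varepsilon\rfloor$ and $T=\lfloor\kappa_0^2/(2\delta)\rfloor$, so that $JT\ge\kappa_0^2/(8\varepsilon\delta)$. Define $\bar s$ by $\sinh\bar s=1/\delta$.

Let $\psi=\sinh$ on $[-\bar s,\bar s]$, extended affinely to a $C^1$ function on $\mathbb R$. Let $\vartheta$ be the odd function whose derivative equals $1$ on $[0,\bar s]$, decreases linearly to $0$ on $[\bar s,\bar s+1]$, and vanishes afterwards. With one more variable $s\in\mathbb R$, set

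$$f(s,u,v)=\varepsilon\Big[3\vartheta(s)+30A\Big(\frac v{\sqrt\varepsilon}\Big)\Big],\qquad h(s,u,v)=\delta\Big[B\Big(\frac u{\sqrt\delta},\frac v{\sqrt\varepsilon}\Big)-\psi(s)\Big].$$

Property (a) follows from Lemma 6.1(i) and the inequalities $\delta\le\varepsilon$, $\varepsilon J\le1$, $\delta|\psi''|\le1$ and $\varepsilon\bar s\le\varepsilon\log(3/\delta)\le2$.

**Restoration.** Let $R$ replace $s$ by $s^*=\operatorname{arcsinh}B\in(-\bar s,\bar s)$ and keep $(u,v)$. The result is feasible. If $|s|\le\bar s$, then

$$\phi/\delta=|\sinh s-\sinh s^*|\ge2\sinh(|s-s^*|/2)\ge\exp(|s-s^*|/2)-1 .$$

So $|\vartheta(s)-\vartheta(s^*)|\le2\log(1+\phi/\delta)$.

If $|s|>\bar s$, comparison with the nearer endpoint $\pm\bar s$ gives $|\vartheta(s)-\vartheta(s^*)|\le2\log(1+\phi/\delta)+1$. In this case $\phi\ge1-\delta$, so $\log(1+\phi/\delta)\ge\log(1/\delta)\ge1$. This proves (b).

**No point with $v_J=0$ is $\varepsilon$-CAKKT.** Suppose that one is, with multiplier $\lambda$, and put $\theta=\lambda\delta/\varepsilon$. Since $\phi\le\varepsilon<1-\delta$, we have $|s|<\bar s$. The conditions $|\partial_s\mathcal L|\le\varepsilon$ and $|\lambda h|\le\varepsilon$ read

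$$2\le\theta\cosh s\le4,\qquad \theta\,|B-\sinh s|\le1 .$$

They imply

$$|\sinh s|-1\le1/\theta\le\tfrac12\cosh s\le\tfrac12(|\sinh s|+1).$$

Hence $|\sinh s|\le3$, $\cosh s\le4$ and $\theta\in[1/2,4]$.

Now $\nabla_v\mathcal L=\sqrt\varepsilon\,\nabla_vW$ and $\nabla_u\mathcal L=(\varepsilon/\sqrt\delta)\nabla_uW$, with the gradients of $W$ taken at the scaled point. Lemma 6.1(iii) gives

$$\|\nabla_x\mathcal L\|\ge\min\big\{\kappa_0\sqrt\varepsilon,\ \kappa_0\varepsilon/\sqrt{\delta T}\big\}>\varepsilon,$$

a contradiction.

**Hiding the coordinates.** Let $n=1+J(2T+1)+JT$. Use the variables $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$, and substitute $(u,v)=Q^Tz$, where $Q$ has orthonormal columns. Restoration still changes only $s$. Everything proved so far holds for any such $Q$. The point $x^0=(\operatorname{arcsinh}B(0,0),0)$ is feasible and does not depend on $Q$.

We build $Q$ during the run. When the method announces its $\ell$-th query $(s^\ell,z^\ell)$, with $\ell\le JT$, we choose the columns of level $\ell$. We take them orthonormal, and orthogonal to all earlier columns and to $z^1,\dots,z^\ell$. The dimension $n$ leaves room for this.

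All later columns will also be orthogonal to $z^\ell$. So $Q^Tz^\ell$ is already determined, and its coordinates of level $\ge\ell$ vanish. By Lemma 6.1(ii), the answer to the query involves only columns already chosen. The answers are therefore consistent with the final $Q$.

Since $v_J$ has level $JT$, it vanishes at each of the first $JT$ queries. This proves (c). □

**Corollary 6.3.** *Consider instances satisfying Theorem 6.2(a), in unrestricted dimension, and let $\varepsilon$ be small. In the worst case, every deterministic first-order method needs at least*

- *$\kappa_3\,\varepsilon^{-1-1/\alpha}$ evaluations to find an $\varepsilon$-CAKKT point under H4($\alpha$) with $\beta=9/\alpha$;*
- *$\kappa_3\,\varepsilon^{-1}\exp(1/\varepsilon)$ evaluations if the deterioration is unrestricted.*

*Proof.* For the first bound, take $\delta=\varepsilon^{1/\alpha}$, which is admissible for small $\varepsilon$. Since $\log(1+t)\le t^\alpha/\alpha$ for $t\ge0$, property (b) gives H4($\alpha$) with $\beta=9/\alpha$. For the second bound, take $\delta=\exp(-1/\varepsilon)$. □

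On these instances, $L$, $G$ and $\Delta$ are bounded by absolute constants, so Theorem 5.4 applies uniformly. Its polynomial bound is thus optimal in $\varepsilon$ up to a constant factor, and its exponential bound is optimal up to the constant in the exponent.

## 7 Conclusion

An IR method can reach CAKKT points without bounded deterioration and without Lipschitz gradients. With a logarithmic merit function, successful restoration and bounded iterates suffice along a subsequence that the method identifies. The quality of restoration instead determines the cost. For Lipschitz gradients, a deterioration of order $\phi^\alpha$ leads to complexity of order exactly $\varepsilon^{-1-1/\alpha}$, and unrestricted deterioration leads to exponential complexity.

Our statement about the whole sequence bounds the length of the restoration step, whereas [3] bounds only the deterioration. We have not proved that statement under H4($\alpha$) alone. The lower bounds do not cover randomized methods or fixed dimension, and we have not tested the method numerically.
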